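\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\ud}{\overline{\mathbf d}}
\newcommand{\ld}{\underline{\mathbf d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Input to State Stabilization of Asymptotically Controllable\\
Affine Systems from Samples of Bounded Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampled feedback for globally asymptotically controllable, locally
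Lipschitz, control affine systems when the controller receives old samples
without knowing their age. For each $D$, we construct a memoryless feedback
that gives input to state stability with respect to actuator errors whenever
sampling is fast, observation errors are small relative to the shortest
sampling interval, and the sample in use is never older than $D$ times that
interval. The gain can be prescribed. For a fixed gain and $m$ inputs, the size
of the feedback on bounded sets is $O(D^m)$, and for each $m$ there is a system
for which this order is necessary.
\end{abstract}

\section{Introduction}\label{intro}

Consider the control affine system
\begin{equation}\label{sys}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f$ and $G$ locally Lipschitz and $f(0)=0$. Global asymptotic
controllability (GAC) does not guarantee a continuous stabilizer \cite{B83},
but it does guarantee a discontinuous one, implemented by sampling
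\cite{CLSS}. Extending \cite{S89}, Malisoff, Rifford, and Sontag \cite{MRS}
showed that the feedback $K$ can be chosen so that the sampling solutions of
\begin{equation}\label{loop}
\dot x=f(x)+G(x)\,[K(x+e)+u]
\end{equation}
are input to state stable (ISS) with respect to the actuator error $u$. The
observation error $e$ must be at most $\kappa$ times the shortest sampling
interval, where $\kappa$ is a small constant. Restrictions of this kind go
back to \cite{CLRS,S99}; see also \cite{AB,KST}. A tolerance independent of
the sampling rate would force the existence of a smooth control Lyapunov
function \cite{LS}.

The smallness of $\kappa$ excludes a very common observation error. If the
controller is given the previous sample instead of the current one, then $e$
is the whole distance traveled in one interval. Faster sampling does not help,
because the error and the tolerance shrink at the same rate. In fact, the
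feedback given in \cite{MRS} for the nonholonomic integrator fails when samples
may be one step old (see \S\ref{nonhol}). We therefore ask whether GAC still
implies ISS when samples may be several steps old, and at what cost.

We call a feedback \emph{$D$-ISS} if it has the ISS property of \cite{MRS} and
keeps that property whenever the age of the sample in use is at most $D$ times
the shortest sampling interval. As in \cite{MRS}, sampling must be fast enough,
and additional observation errors must be small relative to that interval (see
\S\ref{defs}). Samples may be late, lost, or out of order. All $m$ inputs are
computed from the same sample. Our first result is the following.

\begin{theorem}\label{main}
Let \eqref{sys} be GAC. There are $\beta\in\cKL$, $\alpha_1\in\cK_\infty$, and a
continuous function $A:\R^n\to(0,\infty)$ with the following property. For each
$D\ge1$ and each $\gamma\in\cK_\infty$, there is a feedback $K$ that is $D$-ISS
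with transient bound $\beta$ and gain $\gamma$, and that satisfies
\begin{equation}\label{size}
|K(x)|\le A(x)+c_m\,D^m\,\gamma^{-1}\big(\alpha_1(|x|)\big)\qquad\forall x\in\R^n,
\end{equation}
where $c_m=2m\,(2m(m+1))^m$.
\end{theorem}

The feedback in \cite{MRS} contains a sign function, which pushes equally hard
on both sides of a discontinuity. An old sample from one side can then undo the
work of a sample from the other. We replace the sign function by a choice among
$m+1$ directions whose strengths form a geometric progression, with ratio
proportional to $D$. Over a few consecutive intervals, the strongest direction
that occurs outweighs all the others together. This accounts for the factor
$D^m$, and in general no design can lower the exponent.

\begin{theorem}\label{sharp}
For each $m\ge1$, there is a GAC system \eqref{sys} with $m$ inputs and
$n=(m+1)(m+2)$ such that, for all $D\ge2$ and $\gamma\in\cK_\infty$, every
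feedback that is $D$-ISS with gain $\gamma$ satisfies
\[
\sup_{|x|\le2}|K(x)|\ \ge\ \tfrac12\,(D-1)^m\,\gamma^{-1}(1).
\]
In particular, no single feedback for this system is $D$-ISS for all $D$ with
one fixed gain.
\end{theorem}

Robustness to delay and sampling is well understood when a sufficiently regular
stabilizer is available \cite{MMD,MML,T98}, but a GAC system need not have one.
Other remedies give the controller more information or an internal state.
Predictors compensate for known delays \cite{KK}. Hybrid feedbacks use a logic
variable to tolerate small errors of any kind \cite{P05}. With a timer, one can
also update so rarely that the delay falls within the tolerance of \cite{MRS}.
In our problem the schedule is imposed, and the input is a fixed function of
the sample received. We know of no earlier result for general GAC systems in
this setting.

Section \ref{defs} contains the definitions and three lemmas, and
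\S\ref{proofs} proves the two theorems. In \S\ref{nonhol} we give an explicit
$D$-ISS feedback for the nonholonomic integrator. In \S\ref{sat} we show that,
in the absence of actuator errors, old samples can be tolerated without any
increase in the size of the controls.

\section{Definitions and Main Lemmas}\label{defs}

We use the comparison classes $\cK_\infty$ and $\cKL$ in their usual sense, and
we set $\Omega=\R^n\setminus\{0\}$. The system \eqref{sys} is \emph{GAC} if there
are $\beta_0\in\cKL$ and a nondecreasing function $\sigma_0$ such that each $x_0$
admits a measurable control with $|u|_\infty\le\sigma_0(|x_0|)$ whose trajectory
satisfies $|x(t)|\le\beta_0(|x_0|,t)$ for all $t\ge0$. A \emph{feedback} is a
locally bounded function $K:\R^n\to\R^m$ with $K(0)=0$.

A \emph{partition} $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity.
We write $\ud(\pi)=\sup_i(t_{i+1}-t_i)$ and $\ld(\pi)=\inf_i(t_{i+1}-t_i)$. A
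\emph{schedule} consists of a partition and integers $k(i)$ with
$0\le k(i)\le i$. Given a schedule, an initial state $x_0$, a bounded measurable
$u$, and errors $e_i\in\R^n$, the \emph{sampling solution} is obtained by solving
\begin{equation}\label{sol}
\dot x(t)=f(x(t))+G(x(t))\,[K(y_i)+u(t)],\qquad y_i=x(t_{k(i)})+e_i,
\end{equation}
successively on the intervals $[t_i,t_{i+1}]$. We call $y_i$ the $i$th
\emph{reading}, and we write $x_i=x(t_i)$. For $D\ge1$, a schedule is a
\emph{$D$-schedule} if either $k(i)=i$ for all $i$, or
\begin{equation}\label{age}
t_{i+1}-t_{k(i)}\le D\,\ld(\pi)\qquad\forall i\ge0.
\end{equation}

\begin{definition}\label{diss}
A feedback $K$ is \emph{$D$-ISS}, with transient bound $\beta\in\cKL$ and gain
$\gamma\in\cK_\infty$, if for all $\eps,M,N>0$ there are $\delta,\kappa>0$ such
that every sampling solution with a $D$-schedule and
\begin{equation}\label{adm}
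\ud(\pi)<\delta,\qquad |x_0|\le M,\qquad |u|_\infty\le N,\qquad
\sup_i|e_i|\le\kappa\,\ld(\pi)
\end{equation}
exists for all $t\ge0$ and satisfies $|x(t)|\le\beta(M,t)+\gamma(N)+\eps$.
\end{definition}

If only the schedules with $k(i)=i$ are allowed, this is ISS for sampling
solutions as defined in \cite{MRS}.

\begin{remark}
For periodic sampling, \eqref{age} allows arbitrary delays of at most $D-1$
steps. Other delays are described by putting both the sensing times and the
actuation times into $\pi$. For example, period $T$ and a constant delay
$\tau\notin T\mathbb Z$ give $D=(T+\tau)/\dist(\tau,T\mathbb Z)$. We do not claim
a result that is uniform over all real delays in an interval.
\end{remark}

Let $V$ be locally Lipschitz on $\Omega$. A locally bounded map
$\xi:\Omega\to\R^n$ will be called a \emph{supergradient field} for $V$ if for
each compact $Q\subset\Omega$ there are $\sigma,r>0$ such that
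\begin{equation}\label{super}
V(z)\le V(y)+\langle\xi(y),z-y\rangle+\sigma|z-y|^2
\qquad\text{whenever } y\in Q,\ |z-y|\le r.
\end{equation}
The next lemma is Rifford's theorem on semiconcave control Lyapunov functions
\cite{R00,R02}, in the form recorded in \cite[\S2]{MRS}. Any selection of the
limiting subdifferential can serve as $\xi$.

\begin{lemma}\label{clf}
If \eqref{sys} is GAC, then there are a continuous, positive definite, proper
function $V:\R^n\to\R$ that is locally Lipschitz on $\Omega$, a supergradient
field $\xi$ for $V$, and a nondecreasing function $\alpha\ge0$ such that
\[
\langle\xi(x),f(x)\rangle-\alpha(|x|)\,|G(x)^T\xi(x)|\le-V(x)\qquad\forall x\in\Omega.
\]
If \eqref{sys} is GAC with $\sigma_0\equiv1$, then one can take $\alpha\equiv1$.
\end{lemma}

From now on, $v_0,\dots,v_m\in\R^m$ are the vertices of a regular simplex
inscribed in the unit sphere. Its inradius is $1/m$, and
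\begin{equation}\label{simplex}
\sum_q v_q=0,\qquad \frac1{m+1}\sum_q v_qv_q^T=\frac1m I,\qquad
\min_q\langle b,v_q\rangle\le-\frac{|b|}m\quad\forall b\in\R^m.
\end{equation}
The following lemma is the reason that old samples can be tolerated. It shows
that every sample time ends a short block of intervals over which the net input
is good for a reading taken at the start of the block.

\begin{lemma}\label{block}
Fix a $D$-schedule, an integer $j\ge1$, and levels
$q_0,\dots,q_{j-1}\in\{0,\dots,m\}$. Let $R=2m(m+1)D$. Then there is an index
$l<j$ such that $a=k(l)$ and $\Delta=t_j-t_a$ satisfy
\begin{equation}\label{len}
t_{l+1}-t_l\le\Delta\le(m+1)D\,(t_{l+1}-t_l)
\end{equation}
and such that, for every $b\in\R^m$ with
$\langle b,v_{q_l}\rangle=\min_q\langle b,v_q\rangle$,
\begin{equation}\label{net}
\sum_{i=a}^{j-1}(t_{i+1}-t_i)\,R^{q_i}\langle b,v_{q_i}\rangle\le-\frac{|b|}m\,\Delta.
\end{equation}
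\end{lemma}

\begin{proof}
We first find $l$ satisfying \eqref{len} such that $q_i\le q_l$ for
$k(l)\le i<j$. If $k(i)=i$ for all $i$, take $l=j-1$. Otherwise \eqref{age}
holds. Start with $l_0=j-1$. If some index in $[k(l_s),j)$ has a higher level
than $l_s$, call it $l_{s+1}$ and repeat. Levels increase, so the process stops
at some $l=l_s$ with $s\le m$. By \eqref{age},
\[
t_{k(l_0)}\ge t_j-D\,\ld(\pi),\qquad
t_{k(l_{s+1})}\ge t_{l_{s+1}}-D\,\ld(\pi)\ge t_{k(l_s)}-D\,\ld(\pi).
\]
Hence $\Delta\le(m+1)D\,\ld(\pi)$. Since $a\le l<j$, we obtain \eqref{len}.

Put $q=q_l$. If $q=0$, all levels in the block are zero, and \eqref{net} follows
from \eqref{simplex}. If $q\ge1$, keep the term $i=l$ and discard the other terms
of level $q$, which are nonpositive. The remaining levels are at most $q-1$, so
the sum is at most
\[
-\frac{\Delta}{(m+1)D}\,R^q\,\frac{|b|}m+\Delta R^{q-1}|b|
=-\Delta R^{q-1}|b|\le-\frac{|b|}m\,\Delta.\qedhere
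\]
\end{proof}

Lemma \ref{block} will multiply the discontinuous part of the feedback by as
much as $R^m$. The last lemma makes that part as small as we please, by letting
a continuous feedback do the rest of the work. It is needed only for the precise
bound \eqref{size} and for \S\ref{sat} (see Remark \ref{short}).

\begin{lemma}\label{small}
Let $V$ and $\xi$ be as in Lemma \ref{clf}, and let
$A,\rho:\Omega\to(0,\infty)$ be continuous. Set
$H(x,p)=\langle p,f(x)\rangle-A(x)|G(x)^Tp|$, and assume that
$H(x,\xi(x))\le-\frac34V(x)$ on $\Omega$. Then there are a continuous
$K_1:\Omega\to\R^m$ with $|K_1|\le A$, a locally Lipschitz $W:\Omega\to\R$, and a
supergradient field $\zeta$ for $W$ such that
\begin{equation}\label{weak}
\tfrac12V\le W\le2V,\qquad
\langle\zeta,f+GK_1\rangle\le\rho\,|G^T\zeta|-\tfrac14V\qquad\text{on }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
We approximate $V$ by a minimum of paraboloids, smooth that minimum, and add a
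correction that restores the decay lost in smoothing. The correction uses two
familiar ideas: a potential is monotone along its replicator flow \cite{HS}, and
a weak Lyapunov function can be made strict by adding small auxiliary terms
\cite{FP}.

\emph{Step 1: paraboloids.} For $l\in\mathbb Z$, let
$Q_l=\{2^l\le|x|\le2^{l+1}\}$, and let $\sigma_l$ be the constant in
\eqref{super} for $Q_l$. For $y\in Q_l$, put
\[
P_y(x)=V(y)+\langle\xi(y),x-y\rangle+(\sigma_l+1)|x-y|^2.
\]
By \eqref{super} and uniform continuity, there is $r_l\in(0,2^{l-2})$ such that
for $y\in Q_l$ and $|x-y|\le r_l$,
\begin{equation}\label{par}
V(x)+|x-y|^2\le P_y(x)\le\tfrac32V(x),\qquad H(x,\nabla P_y(x))\le-\tfrac12V(x).
\end{equation}
Choose finitely many centers in $Q_l$ so that each $x\in Q_l$ has a center $y$
with $|x-y|<r_l$ and $P_y(x)<V(x)+\frac14\min\{r_{l-1},r_l,r_{l+1}\}^2$.
Enumerate the resulting paraboloids, for all $l$, as $P_i$. Let $B_i$ be the
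corresponding closed balls of radius $r_l$. They form a locally finite cover of
$\Omega$. Let $\chi_i$ be a smooth function with values in $[0,1]$, supported in
the interior of $B_i$, and equal to $1$ on the concentric ball of half the
radius. Set
\[
I(x)=\{i:x\in B_i\},\qquad P(x)=\min_{i\in I(x)}P_i(x).
\]
Then $V\le P\le\frac32V$. A ball attached to $Q_{l'}$ can meet $Q_l$ only if
$|l-l'|\le1$. Hence \eqref{par} and the choice of centers show that
$\chi_i(x)=1$ whenever $i\in I(x)$ attains $P(x)$.

\emph{Step 2: the correction.} In this step $x\in\Omega$ is a parameter, and
$\theta=(\theta_i)$ ranges over the probability vectors supported in $I(x)$. Put
$p_i=\nabla P_i(x)$ and
\[
\bar p=\sum_i\theta_ip_i,\quad \bar b=G^T\bar p,\quad
\Gamma=\sum_i\theta_i(p_i-\bar p)(p_i-\bar p)^T,\quad
\Lambda=G^T\Gamma G,\quad s=\sqrt{\tr\Lambda}.
\]
Choose positive continuous functions $\mu$ and $\epsilon\le\rho$ of $x$ such
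that $A\mu+\epsilon|\bar b|\le V/16$ for all $\theta$. With
$\varphi(b)=A\sqrt{\mu^2+|b|^2}$, define
\[
w=-\nabla\varphi(\bar b),\qquad F=f+Gw,\qquad F_q=F+\epsilon Gv_q,\qquad
E=\langle\bar p,f\rangle-\varphi(\bar b).
\]
We have $|w|\le A$, $\langle\bar b,w\rangle\le-A|\bar b|+A\mu$, and
$\sum_i\theta_i|G^Tp_i|\le|\bar b|+s$. Therefore \eqref{par} gives
\begin{equation}\label{loss}
\langle\bar p,F_q\rangle\le\sum_i\theta_iH(x,p_i)+As+\tfrac1{16}V
\le-\tfrac7{16}V+As.
\end{equation}
Our task is to cancel the term $As$. Below, $c$ and $C$ denote positive
continuous functions of $x$. They may change from line to line, but they do not
depend on $\theta$ or on the parameters $\tau$ and $\Theta$ introduced later.

For $z\in\R^n$, consider the vector field
\[
X_z=-\sum_i\theta_i\langle p_i-\bar p,z\rangle\frac{\partial}{\partial\theta_i},
\]
which is tangent to the probability simplex. It satisfies $X_z\bar p=-\Gamma z$,
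and hence $X_zE=-\langle F,\Gamma z\rangle$. Put
$\nu=\langle F,\Gamma F\rangle^{1/2}$. Then $X_FE=-\nu^2$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_i\theta_i|\langle p_i-\bar p,F\rangle|\le\nu.
\end{equation}
Let $Y_q=X_{Gv_q}$, so that $\sum_qY_q=0$. Differentiating
$Y_qE=-\langle F,\Gamma Gv_q\rangle$ once more, we find
\[
Y_q^2E=-\langle\varphi''(\bar b)\Lambda v_q,\Lambda v_q\rangle
+\sum_i\theta_i\langle p_i-\bar p,F\rangle\langle p_i-\bar p,Gv_q\rangle^2.
\]
Here $\varphi''(\bar b)\ge cI$. By \eqref{simplex}, the average of
$|\Lambda v_q|^2$ over $q$ is $\tr(\Lambda^2)/m\ge s^4/m^2$. Together with
\eqref{cs}, this yields
\begin{equation}\label{avg}
\frac1{m+1}\sum_qY_q^2E\le-cs^4+C\nu.
\end{equation}
For $\tau\in(0,1]$, let $E_q=E+\tau Y_qE+\tau^2Y_q^2E$. If $q$ minimizes $E_q$,
then $Y_qE+\tau Y_q^2E$ is at most its average over $q$, which by \eqref{avg} is
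at most $\tau(-cs^4+C\nu)$. Moreover, \eqref{cs} gives
$X_FE_q\le-\nu^2+C\tau\nu$. For a minimizing $q$, it follows that
\[
X_{F_q}E_q=X_FE_q+\epsilon Y_qE_q
\le-\nu^2+C\tau\nu+C\tau^2-c\tau s^4\le C\tau^2-c\tau s^4.
\]
With these last $c$ and $C$, choose a continuous $\Theta(x)>0$ so large that
$As-c\Theta s^4\le V/16$ for all $s\ge0$. Then choose a continuous
$\tau(x)\in(0,1]$ so small that $C\Theta\tau\le V/16$. Set
$\psi_q=\Theta E_q/\tau$. By \eqref{loss},
\begin{equation}\label{corr}
\langle\bar p,F_q\rangle+X_{F_q}\psi_q<-\tfrac9{32}V
\qquad\text{whenever }\psi_q=\min_{q'}\psi_{q'}.
\end{equation}

Each $\psi_q$ is a smooth expression in $\theta$, the $p_i$, and the continuous
functions $f,G,A,\mu,\Theta,\tau$ of $x$. In $\psi_q$ only, we replace these six
functions by smooth approximations. The pairs $(x,\theta)$ over a compact subset
of $\Omega$ form a compact set, and the inequality in \eqref{corr} is strict.
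Hence \eqref{corr} persists if the approximations are close enough on each $Q_l$.
We may thus assume that $\psi_q$ is smooth in $(x,\theta)$.

\emph{Step 3: smoothing.} For a smooth $\eta:\Omega\to(0,\infty)$, define
\[
Z=\sum_i\chi_i\exp(-P_i/\eta),\qquad
\theta_i(x)=\frac{\chi_i\exp(-P_i/\eta)}Z,\qquad U=-\eta\log Z.
\]
Write $\omega=\eta+|\nabla\eta|$. Let $O(\omega)$ denote any term bounded by
$\omega$ times a locally bounded function on $\Omega$ that is independent of
$\eta$. For $i\in I(x)$, put $d_i=(P_i-P)/\eta\ge0$. Step 1 gives
$1\le Z\exp(P/\eta)\le\#I(x)$, so that $\exp(-P_i/\eta)/Z\le\exp(-d_i)$ and
$\theta_id_i\le1$. Direct differentiation now gives
\[
U=P+O(\omega),\qquad \nabla U=\bar p+O(\omega),\qquad
\eta\nabla\theta_i=-\theta_i(p_i-\bar p)+O(\omega).
\]
Indeed, the terms containing $\nabla\chi_i$ carry a factor $\eta$. The
coefficients of $\nabla\eta$ in the last two formulas are
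$-\log(Z\exp(P/\eta))-\sum_j\theta_jd_j$ and $\theta_i(d_i-\sum_j\theta_jd_j)$,
and both are bounded in terms of $\#I(x)$.

The smooth functions $W_q(x)=U(x)+\eta(x)\psi_q(x,\theta(x))$ therefore satisfy
\[
W_q=P+O(\omega),\qquad
\langle\nabla W_q,F_q\rangle=\langle\bar p,F_q\rangle+X_{F_q}\psi_q+O(\omega),
\]
where everything is evaluated at $(x,\theta(x))$. Take $\eta=\sum_i\eta_i\chi_i$,
with constants $\eta_i>0$ so small that both error terms are at most $V/32$ in
absolute value. This is possible because the cover is locally finite.

Let $W=\min_qW_q$, let $\zeta(x)=\nabla W_q(x)$ for a minimizing $q$, and let
$K_1(x)=w(x,\theta(x))$. Taylor's formula for the $W_q$ shows that $\zeta$ is a
supergradient field for $W$. An index minimizing $W_q$ also minimizes $\psi_q$,
so \eqref{corr} gives $\langle\zeta,f+GK_1+\epsilon Gv_q\rangle\le-V/4$. Since
$\epsilon\le\rho$, we obtain \eqref{weak}.
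\end{proof}

\section{Proofs of Theorems}\label{proofs}

Let $V$ be continuous, positive definite, and proper, and choose
$a_1,a_2\in\cK_\infty$ with $a_1(|x|)\le V(x)\le a_2(|x|)$. Let $K_1$ and
$\rho>0$ be continuous on $\Omega$ and bounded on bounded sets. Let $W$ be
locally Lipschitz on $\Omega$, with a supergradient field $\zeta$, and suppose
that \eqref{weak} holds. For $x\in\Omega$, let $q(x)$ be the least index that
minimizes $\langle\zeta(x),G(x)v_q\rangle$. Our feedback is
\begin{equation}\label{K}
K(x)=K_1(x)+2m\,\rho(x)\,R^{q(x)}\,v_{q(x)},\qquad R=2m(m+1)D.
\end{equation}
We set $K(0)=0$, $q(0)=0$, and $W(0)=0$.

\begin{proposition}\label{decay}
Let $M,c>0$ and $N\ge0$, and suppose that $\rho\ge N$ on $\{V\ge c/2\}$. Then
there are $\delta,\kappa>0$ such that every sampling solution for \eqref{K} that
has a $D$-schedule and satisfies \eqref{adm} exists for all $t\ge0$, and
\begin{equation}\label{Vest}
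V(x(t))\le\max\{6\exp(-t/16)\,a_2(M),\ 8c\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $c_1=\max\{2a_2(M),3c\}$, and consider the compact sets
\[
Q'=\{W\le c_1+c\},\qquad Q=\{c\le W\le c_1+2c\}\subset\Omega.
\]
Let $S$ bound $|f(x)+G(x)(K(y)+p)|$ for $x\in Q'$, $\dist(y,Q')\le1$, and
$|p|\le N$. Let $L>0$ bound both $|\zeta|$ and the Lipschitz constant of $W$ on
$Q$. Put
\[
\kappa=\min\{1,c/(64L)\},\qquad r=((m+2)DS+1)\,\delta.
\]
We take $\delta\le1$ so small that $W$ varies by less than $c$ on every closed
ball of radius $r$ centered in $Q'$. Below, $o(1)$ denotes a quantity that tends
to zero with $\delta$, uniformly over all solutions and indices considered.

We prove by induction on $j$ that the solution exists on $[0,t_j]$ and that
\begin{equation}\label{ind}
W(x_j)\le\max\{2\exp(-t_j/16)\,a_2(M),\ 3c\}.
\end{equation}
This holds for $j=0$. Suppose it holds for all indices less than $j$. For $i<j$,
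we then have $W(x_i)\le c_1$, and $y_i$ is within distance $1$ of $Q'$. On
$[t_i,t_{i+1}]$ the speed is at most $S$ as long as the solution is in $Q'$, so by
the choice of $\delta$ it cannot leave $Q'$. Thus the solution exists on
$[0,t_j]$, stays in $Q'$, and has speed at most $S$.

We may assume that $W(x_j)>3c$. Apply Lemma \ref{block} with $q_i=q(y_i)$ to
obtain $l$, $a$, and $\Delta\le(m+1)D\delta$. The states $x(t)$ for
$t_a\le t\le t_j$, and the readings $y_i$ for $a\le i<j$, are all within distance
$r$ of $x_j$. Hence they lie in $Q$. Put
\[
y=y_l=x_a+e_l,\qquad b=G(y)^T\zeta(y).
\]
By \eqref{len}, $|e_l|\le\kappa\Delta$ and $|x_j-y|\le(S+1)\Delta$. For small
$\delta$, the supergradient inequality at $y$ therefore gives
\begin{equation}\label{one}
W(x_j)-W(x_a)\le\langle\zeta(y),x_j-x_a\rangle+(2L\kappa+o(1))\Delta.
\end{equation}
Since $f$, $G$, $K_1$, and $\rho$ are uniformly continuous on $Q$, we can freeze
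them at $y$:
\begin{align*}
x_j-x_a={}&\Delta\,[f(y)+G(y)K_1(y)]
+2m\rho(y)\,G(y)\sum_{i=a}^{j-1}(t_{i+1}-t_i)R^{q_i}v_{q_i}\\
&+G(y)\int_{t_a}^{t_j}u(t)\,dt+o(1)\Delta.
\end{align*}
We have $V(y)\ge W(y)/2\ge c/2$, and so $\rho(y)\ge N$. By \eqref{weak} and
\eqref{net},
\begin{align*}
\langle\zeta(y),x_j-x_a\rangle
&\le\Delta\big[\rho(y)|b|-\tfrac18W(y)-2\rho(y)|b|+N|b|+o(1)\big]\\
&\le\Delta\big[-\tfrac18W(x_a)+o(1)\big].
\end{align*}
Insert this in \eqref{one}, and fix $\delta$ so small that the $o(1)$ terms add up
to at most $c/32$. Since $2L\kappa\le c/32$ and $c\le W(x_a)$, we obtain
\[
W(x_j)\le(1-\Delta/16)\,W(x_a)\le\exp(-(t_j-t_a)/16)\,W(x_a).
\]
The induction hypothesis for $a$ now gives \eqref{ind} for $j$.

Finally, for $t\in[t_{j-1},t_j]$ we have $W(x(t))\le W(x_j)+c$, which is at most
$4/3$ times the right side of \eqref{ind}. Since $V\le2W$, this proves
\eqref{Vest}.
\end{proof}

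\begin{proof}[Proof of Theorem \ref{main}]
Take $V$, $\xi$, and $\alpha$ from Lemma \ref{clf}. Let $A$ be a positive
continuous function on $\R^n$ with $A(x)\ge\alpha(|x|)$, and set
\[
\beta(s,t)=a_1^{-1}\big(6\exp(-t/16)\,a_2(s)\big),\qquad
\alpha_1(s)=a_1^{-1}(16a_2(s)).
\]
Given $\gamma$, apply Lemma \ref{small} with
$\rho(x)=\gamma^{-1}(a_1^{-1}(16V(x)))$. Given $D$, define $K$ by \eqref{K}. Then
\eqref{size} holds. For $N>0$, Proposition \ref{decay} applies with
$c=a_1(\gamma(N))/8$, and it gives
\begin{equation}\label{final}
|x(t)|\le\max\{\beta(M,t),\gamma(N)\}\qquad\forall t\ge0.
\end{equation}
This implies the estimate in Definition \ref{diss}.
\end{proof}

\begin{remark}\label{short}
Condition \eqref{weak} also holds with $W=V$, $\zeta=\xi$, $K_1=0$, and
$\rho=A+V$. Thus the explicit feedback
\[
K(x)=2m\,(A(x)+V(x))\,R^{q(x)}v_{q(x)}
\]
is $D$-ISS, by Proposition \ref{decay} with $c=2N$. This conclusion does not use
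Lemma \ref{small}.
\end{remark}

\begin{remark}
The estimate passes to Euler solutions, as in \cite{MRS}. Let $x(\cdot)$ be a
pointwise limit of sampling solutions that start at $x_0$, have $D$-schedules,
and have actuator errors bounded by $|u|_\infty$. Suppose that $\ud(\pi)\to0$ and
$\sup_i|e_i|/\ld(\pi)\to0$ along the sequence. Letting $M\downarrow|x_0|$ and
$N\downarrow|u|_\infty$ in \eqref{final} gives
$|x(t)|\le\max\{\beta(|x_0|,t),\gamma(|u|_\infty)\}$.
\end{remark}

For the lower bound, we use a system that can move only along a line at certain
states, as in Artstein's circles \cite{A83}. Our lines are indexed by the real
projective space of dimension $m$. The topological step follows the usual
derivation of the Lusternik--Schnirelmann covering theorem from the Borsuk--Ulam
theorem, which says that every continuous odd map $S^m\to\R^m$ has a zero
\cite{Mat}.

\begin{proof}[Proof of Theorem \ref{sharp}]
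The state is $x=(\Pi,z)$, where $\Pi$ is an $(m+1)\times(m+1)$ matrix, with the
Frobenius norm, and $z\in\R^{m+1}$. Let $\phi(x)$ be the distance from $x$ to the
compact set
\[
\mathcal T=\{(\omega\omega^T,s\omega):\ \omega\in S^m,\ |s|\le1\}.
\]
The system
\begin{equation}\label{ex}
\dot\Pi=-\phi(x)\Pi,\qquad \dot z=-\phi(x)z+\Pi\binom1u
\end{equation}
has the form \eqref{sys}.

\emph{The system is GAC.} Given $x_0=(\Pi_0,z_0)$, choose a constant control $u$,
equal to zero or to a coordinate unit vector, such that $w=\Pi_0\binom1u$
satisfies $c|\Pi_0|\le|w|\le2|\Pi_0|$. Here $c>0$ depends only on $m$. Such a
choice exists because these $m+1$ vectors $\binom1u$ form a basis. The trajectory
is
\[
x(t)=(\Pi_0,z_0+tw)/r(t),\qquad\text{where }\dot r=\phi(x)r,\quad r(0)=1.
\]
The function $r$ is nondecreasing. Since $\phi\ge1-|\Pi|$ and $\phi\ge|z|-1$,
\begin{equation}\label{rr}
\dot r\ge r-|\Pi_0|,\qquad \dot r\ge|z_0+tw|-r.
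\end{equation}
If $|\Pi_0|\le1/2$, then $r\ge2|\Pi_0|$ from the start. Otherwise, adding the two
inequalities gives $2\dot r\ge ct/2-2|x_0|$. In both cases $r\ge2|\Pi_0|$ after a
time $T(|x_0|)$, where $T$ is continuous and nondecreasing. From then on,
\eqref{rr} gives $\dot r\ge r/2$. Hence
\[
|x(t)|\le(1+2t)\exp\big((T(|x_0|)-t)/2\big)\,|x_0|,
\]
and \eqref{ex} is GAC.

\emph{A line with comparable speeds.} Let $K$ be $D$-ISS with gain $\gamma$. Put
$B=D-1\ge1$ and $\bar K=\sup_{|x|\le2}|K(x)|$. If the theorem fails, there is
$N>0$ such that
\[
\gamma(N)<1,\qquad 2\bar K<NB^m.
\]
Write $\omega=(\omega_0,\omega')\in\R\times\R^m$ for points of $S^m$, and let
$x_\omega=(\omega\omega^T,0)=x_{-\omega}$. A trajectory starting at $x_\omega$ has
the form $(\omega\omega^T,s\omega)$ as long as $|s|\le1$, and under the input $p$
it satisfies
\begin{equation}\label{speed}
\dot s=\omega_0+\langle\omega',p\rangle.
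\end{equation}
Let $\mathcal C(\omega)$ be the set of all limits of sequences $K(y_\nu)$ with
$y_\nu\to x_\omega$. These sets are nonempty and bounded by $\bar K$, and the map
$\mathcal C$ has a closed graph. Thus
\[
a(\omega)=\max\{\omega_0+\langle\omega',p\rangle:\ p\in\mathcal C(\omega)\}
\]
is upper semicontinuous. The least speed \eqref{speed} over $\mathcal C(\omega)$
is $-a(-\omega)$, and so
\begin{equation}\label{sum}
0\le a(\omega)+a(-\omega)\le2\bar K|\omega'|.
\end{equation}

Let $\ell_0=0$, and let $\ell_j=NB^j$ for $1\le j\le m-1$. The $m$ sets
\[
\mathcal Y_j=\{\omega\in S^m:\ a(\omega)\ge\ell_j|\omega'|\},\qquad 0\le j\le m-1,
\]
are closed, and each contains $(1,0)$. Apply the Borsuk--Ulam theorem to the map
with components $\dist(\omega,\mathcal Y_j)-\dist(-\omega,\mathcal Y_j)$. We obtain
a point $\omega$ such that $\omega$ and $-\omega$ belong to exactly the same sets
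$\mathcal Y_j$. Changing its sign if necessary, we may assume that
$a_+=a(\omega)$ is at least $a_-=a(-\omega)$.

By \eqref{sum}, $\omega\in\mathcal Y_0$, and hence $a_-\ge0$. This forces
$\omega'\ne0$, since otherwise $a_-=-1$. Let $j$ be the largest index with
$\omega\in\mathcal Y_j$. Then
\begin{equation}\label{band}
\ell_j|\omega'|\le a_-\le a_+<NB^{j+1}|\omega'|.
\end{equation}
The last inequality follows from the choice of $j$ if $j<m-1$, and from
\eqref{sum} if $j=m-1$.

\emph{A trapped solution.} Take $M=1$ and $0<\eps<1-\gamma(N)$, and let $\delta$
and $\kappa$ be given by Definition \ref{diss}. Choose $h>0$ with $Bh<\delta$,
$\kappa h\le1$, and $(1+\bar K)Bh\le1$. We construct a solution that starts at
$x_\omega$, satisfies \eqref{adm}, and remains in $\mathcal T$. Since $|x|\ge1$ on
$\mathcal T$, this contradicts Definition \ref{diss} for large $t$.

Suppose first that $a_-<N|\omega'|$. There is a point $y$ with
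$|y-x_\omega|\le\kappa h$ and
$|\omega_0+\langle\omega',K(y)\rangle|<N|\omega'|$. A constant actuator error of
norm less than $N$, parallel to $\omega'$, cancels this speed. With $t_i=ih$,
$k(i)=i$, and $e_i=y-x_\omega$, the state stays at $x_\omega$.

Suppose instead that $a_-\ge N|\omega'|$. Then \eqref{band} gives
$0<a_-\le a_+<Ba_-$. We can therefore choose $y_+$ and $y_-$ within distance
$\kappa h$ of $x_\omega$ such that the inputs $K(y_+)$ and $K(y_-)$ produce speeds
$s_+>0$ and $-s_-<0$ in \eqref{speed}, with $1/B<s_+/s_-<B$. Choose
$h_+,h_-\in[h,Bh]$, one of them equal to $h$, such that $s_+h_+=s_-h_-$. Let the
intervals of $\pi$ have the lengths $h_+,h_-,h_+,h_-,\dots$, and set
\[
k(2i)=k(2i+1)=2i,\qquad e_{2i}=y_+-x_\omega,\qquad e_{2i+1}=y_--x_\omega,\qquad u=0.
\]
This is a $D$-schedule, because $h_++h_-\le Dh$. The state moves a distance at
most $1$ along its line and returns to $x_\omega$ at every time $t_{2i}$.
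\end{proof}

\begin{remark}
In the last construction, the longer interval can be cut into pieces with
lengths in $[h,2h]$, all using the same reading. Theorem \ref{sharp} thus remains
true if Definition \ref{diss} is restricted to partitions with
$\ud(\pi)\le2\ld(\pi)$.
\end{remark}

\section{Old Samples and the Nonholonomic Integrator}\label{nonhol}

We now compare the two designs on Brockett's system \cite{B83}
\begin{equation}\label{brock}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1.
\end{equation}
In this section subscripts denote coordinates, and $r=\sqrt{x_1^2+x_2^2}$.

On the set $\{x_3^2\ge4r^2>0\}$, the feedback of \cite[\S4]{MRS} satisfies
$K(-x_1,-x_2,x_3)=-K(x_1,x_2,x_3)$. No feedback with this symmetry is $2$-ISS. To
see this, start at $(0,0,1)$ and take
\[
t_i=ih,\qquad k(2i)=k(2i+1)=2i,\qquad e_i=((-1)^i\epsilon,0,0),\qquad u=0,
\]
where $h,\epsilon>0$ are arbitrarily small. The state leaves the $x_3$-axis along
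a horizontal ray for one interval and returns along that ray during the next.
Hence $x_3\equiv1$.

For a $D$-ISS feedback, we use the other control Lyapunov function proposed in
\cite{MRS}, namely
\[
V(x)=(r-|x_3|)^2+x_3^2=2r^2+3x_3^2-(r+|x_3|)^2.
\]
Write $(x_1,x_2)=r\mathbf n$ and $x_3=\varsigma|x_3|$, where $|\mathbf n|=1$ and
$\varsigma=\pm1$, making any choice where these are not determined. Let
$\mathbf n^\perp=(-\mathbf n_2,\mathbf n_1)$. Since $(r+|x_3|)^2$ is convex,
\[
\zeta=\big(2(r-|x_3|)\mathbf n,\ \varsigma(4|x_3|-2r)\big)
\]
is a supergradient field for $V$, and
\[
b(x):=G(x)^T\zeta(x)=2(r-|x_3|)\,\mathbf n+\varsigma r(4|x_3|-2r)\,\mathbf n^\perp.
\]
If $\big|r-|x_3|\big|\ge|x_3|/2$, the first term gives $|b|\ge2\sqrt{V/5}$.
Otherwise, the second term gives $|b|\ge x_3^2/2\ge2V/5$. In both cases
$V/4\le(1+V)|b|$. Thus \eqref{weak} holds with $W=V$, $K_1=0$, and $\rho=1+V$. By
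Proposition \ref{decay} with $c=2N$, the feedback defined for $x\ne0$ by
\[
K(x)=4\,(1+V(x))\,(12D)^{q(x)}\,v_{q(x)},\qquad
v_q=\Big(\cos\frac{2\pi q}3,\ \sin\frac{2\pi q}3\Big),
\]
where $q(x)\in\{0,1,2\}$ minimizes $\langle b(x),v_q\rangle$, is $D$-ISS for
\eqref{brock}. We do not claim that the order $D^2$ is necessary for this
particular system.

\section{Systems with Bounded Controls}\label{sat}

In both theorems, the factor of order $D^m$ multiplies $\gamma^{-1}$, which
measures the actuator errors that the feedback must reject. Our last result
shows that without actuator errors, a given bound on the controls can be kept
for every $D$.

\begin{proposition}\label{bounded}
Let \eqref{sys} be GAC with controls in the closed unit ball. There is
$\beta\in\cKL$ such that for each $D\ge1$, some feedback $K$ with $|K|\le1$ has
the following property. For all $\eps,M>0$ there are $\delta,\kappa>0$ such that
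every sampling solution that has a $D$-schedule and satisfies \eqref{adm} with
$N=0$ obeys $|x(t)|\le\max\{\beta(M,t),\eps\}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Use Lemma \ref{clf} with $\alpha\equiv1$. Since $\xi$ is locally bounded, there is
a continuous $A:\Omega\to(0,1)$ with $(1-A)|G^T\xi|\le V/4$. This $A$ satisfies
the hypothesis of Lemma \ref{small}. Apply that lemma with
$\rho=(1-A)/(2mR^m)$. The feedback \eqref{K} then satisfies $|K|\le1$.
Proposition \ref{decay}, with $N=0$ and $c=a_1(\eps)/8$, gives the estimate, with
$\beta$ as in the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
The system \eqref{ex} is GAC with controls in the unit ball, so Proposition
\ref{bounded} applies to it for every $D$. On the other hand, the proof of Theorem
\ref{sharp} shows that for $D\ge2$, every feedback with $|K|\le1$ has solutions
that never enter the open unit ball, once actuator errors of some size
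$N>2(D-1)^{-m}$ are allowed. For this system, bounded controls can tolerate any
fixed age of the samples, but their margin against actuator errors is at most of
order $D^{-m}$.
\end{remark}

\end{document}
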